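# Covert Communication in Continuous-Time Systems at High Power: The Price of an Unknown Path-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Towsley and Goeckel showed that an uninformed jammer lets Alice send on the order of $WT$ covert bits to Bob in time $T$ and bandwidth $W$, whether or not her path-loss to warden Willie is known. We study how large the rate can be at high power $P$ and find that the two scenarios separate. We assume band-limited additive white Gaussian noise (AWGN) channels with the same delays at both receivers, an unlimited key, and a jamming waveform unknown to Bob. Willie's error probabilities must sum to at least $1-\epsilon$, where $0<\epsilon<1$. If the channel is known, the best rate is $(\frac12+o(1))\log P$ per dimension for all but countably many path-losses. If covertness must hold over a compact interval of path-losses of positive length, however short, the coefficient of $\log P$ lies between $\epsilon/(1+\epsilon)$ and $2\epsilon/(1+\epsilon)$. The upper bound covers all codes and all uninformed jammers. For non-integer $1/\epsilon$, the coefficient is exactly $1/\lceil1/\epsilon\rceil$ when Willie may have the same Alice-to-jammer gain ratio as Bob. The same value holds for every such interval if the arithmetic Kakeya conjecture is true.

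## I. Introduction

Encryption protects what a message says but not the fact that it was sent. Covert communication asks that Alice reach Bob reliably while a warden Willie remains unsure whether she transmitted. Bash *et al.* showed in [2] that only $\mathcal O(\sqrt n)$ such bits fit in $n$ uses of an AWGN channel. Sobers *et al.* obtained a positive rate in [3] by adding an uninformed jammer, and observed in [4] that timing offsets give Willie better detectors in continuous time.

Li *et al.* recovered a positive rate in continuous time in [1] (see also [5]) by having the jammer imitate Alice. When her path-loss to Willie is known, their jammer sends a random number of pulses like hers. When it is only known to lie in an interval, the jammer sends a Poisson number of decoy transmissions at random power levels, at least $1/(2\pi\epsilon^2)$ of them on average. Both constructions carry on the order of $WT$ bits, and [1] leaves the scaling constants open. The analyses in [1] and [3] treat the jamming as noise at Bob, so the rates they guarantee stay bounded as all powers grow together.

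For secrecy, the high-power behavior is understood. He and Yener [6] showed that a structured jammer can provide half a secure degree of freedom. Xie and Ulukus proved in [7] that one half is the exact value for almost all gains, and in [8] that it remains achievable when the eavesdropper's gains are unknown. Together with [1], this suggests that an uncertain path-loss should be cheap.

In this paper we show that for covertness it is expensive. Let $h$ be the ratio of Alice's gain to the jammer's gain at Bob, and let $G$ be the set of possible values of that ratio at Willie. In the model of Section II, the coefficient of $\log P$ in the best covert rate is as follows.

| Willie's gain ratio | Coefficient of $\log P$ |
|---|---|
| Known, $G=\{g\}$, $h/g$ irrational | $1/2$ |
| Known, $G=\{h\}$ (the normalization of [1]) | $1/\lceil1/\epsilon\rceil$ |
| Any $G=[g_1,g_2]$ with $0<g_1<g_2$ | between $\frac1{\lfloor1/\epsilon\rfloor+1}$ and $\frac2{\lceil1/\epsilon\rceil+1}$ |
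| The same, with $h\in G$ and $1/\epsilon$ not an integer | $1/\lceil1/\epsilon\rceil$ |

The main result is the upper bound in the third row. It holds even when the interval is tiny and far from $h$, so that no possible Willie resembles Bob. To our knowledge, no earlier converse separates the two scenarios of [1]. Davoodi and Jafar [9] proved a collapse of degrees of freedom under channel uncertainty for broadcast channels, but they use fresh uncertainty at every channel use. Here a single unknown number is fixed for the whole transmission.

Our constructions take the idea of a random number of decoys from [1]. The first combines it with real interference alignment [7], [10], in the layered form of [11], [12]. The second uses rank-one signals, as in [13]. The converse ends with a counting step like Ruzsa's for sets avoiding a linear equation [14]. Its new ingredient is that covertness over an interval allows about $1/\epsilon$ independent codewords to be recovered from just two linear combinations of them.

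## II. System Model and Metrics

### A. System Model

Let $n=\lfloor WT\rfloor$. We make the approximate bandwidth constraint of [1] precise by requiring Alice's waveform $x_a$ and the jammer's waveform $x_j$ to be complex linear combinations of the tones $e^{2\pi\mathrm ilt/T}/\sqrt T$, $0\le l<n$. The waveforms are extended periodically to cover the delays. On $[0,T]$, Willie observes

$$z(t)=\frac{x_a(t-\tau_a)}{d_{aw}^{r/2}}+\frac{x_j(t-\tau_j)}{d_{jw}^{r/2}}+N^{(w)}(t),$$

with the first term absent if Alice is silent. Here $d_{xy}$ denotes a distance, $r$ is the path-loss exponent, and $N^{(w)}$ is white Gaussian noise. Bob's observation has the same form and the same delays, with his own distances and noise. All parameters except $d_{aw}$ are known to everyone.

The $n$ Fourier coefficients are a sufficient statistic at each receiver. After dividing by the jammer's gain, Bob and Willie observe

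$$Y=hX+J+N_b,\qquad Z=gX+J+N_w.$$

Here $X,J\in\mathbb C^n$ represent the delayed waveforms, $h=(d_{jb}/d_{ab})^{r/2}$, and $g=(d_{jw}/d_{aw})^{r/2}$. The noise entries are i.i.d. $\mathcal{CN}(0,\sigma_b^2)$ and $\mathcal{CN}(0,\sigma_w^2)$, respectively. Alice and the jammer know only that $g$ belongs to a nonempty set $G\subset(0,\infty)$.

Alice and Bob share a key $\kappa$ of unlimited length, and $X$ is a function of $\kappa$ and an independent uniform message $M$. Any private randomness of Alice can be added to the key. The jammer is uninformed: $J$ may have any distribution, but it is independent of $(\kappa,M)$ and of Alice's decision to transmit. The power constraints are $E\|X\|^2\le nP$ and $E\|J\|^2\le nP$, with $P\ge1$.

### B. Metrics

*1) Willie:* Willie knows $g$ and the scheme, but not the key, the message or the realization of $J$. Fix $\epsilon\in(0,1)$. As in [1], the false alarm and missed detection probabilities of every detector must satisfy $P_{FA}+P_{MD}\ge1-\epsilon$. Write $U=J+N_w$ for his observation when Alice is silent. In terms of the total variation distance between laws, the requirement is

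$$\mathcal V_T(U+gX,\,U)\le\epsilon\quad\text{for all }g\in G.\tag{1}$$

*2) Bob:* Bob estimates $M$ from $(\kappa,Y)$, with average error probability $P_e$. A rate $R$ is achievable if there are schemes for all large $n$ that have at least $e^{nR}$ messages, satisfy (1), and have $P_e\to0$. Let $R^*(P)$ be the supremum of achievable rates, so that the best throughput is about $R^*(P)WT$ nats. Define

$$D^-=\liminf_{P\to\infty}\frac{R^*(P)}{\log P},\qquad D^+=\limsup_{P\to\infty}\frac{R^*(P)}{\log P}.$$

Throughout, $K=\lceil1/\epsilon\rceil$. The symbols $C$ and $\mathcal O(1)$ denote constants that depend on neither $n$ nor $P$, and $C$ may change from line to line.

## III. Achievable Covert Communications: Known Path-Loss

In this section, the decoys align with Alice's signal at Willie and remain separable from it at Bob. The construction also handles finitely many commensurable gains. We therefore assume that $G$ is a finite set of positive integer multiples of some $g_0$, and that $\alpha=h/g_0$ is irrational. A known path-loss is the case $G=\{g_0\}$.

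### A. Construction

Let $q\ge2$ be the denominator of a continued fraction convergent of $\alpha$. Such $q$ can be arbitrarily large, and the best approximation property of convergents [15] gives

$$|j+\alpha x|\ge\frac1{2q}\quad\text{for all integers }(j,x)\ne(0,0)\text{ with }|x|<q.\tag{2}$$

Put $H=K\sum_{g\in G}g/g_0$ and $B=\lceil4(H+\alpha)q^2\rceil+1$.

*1) Alice:* The key is a random codebook. The $2n$ real coordinates of each codeword are independent copies of

$$\frac{\Delta}{g_0}\sum_{l=0}^{\ell-1}x_lB^l,$$

where the digits $x_l$ are independent and uniform on $\{0,\dots,q-1\}$. The constant $\Delta$ is chosen below.

*2) Jammer:* For each $g\in G$, the jammer independently draws $k_g$ uniformly from $\{0,\dots,K-1\}$ and generates $k_g$ independent copies of $gX$. It sends the sum of all these copies.

Both transmitters compensate for their delays. All amplitudes are at most $CB^\ell$, so the power constraints allow $\ell\log B\ge\frac12\log P-\mathcal O(1)$.

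### B. Analysis

At gain $g$, Alice's transmission has the effect of replacing $k_g$ by $k_g+1$. This changes the law of $k_g$ by $1/K\le\epsilon$ in total variation, so (1) holds.

Apart from noise, each real coordinate at Bob equals $\Delta\sum_l(j_l+\alpha x_l)B^l$, with integers $0\le j_l\le Hq$. Consider two different strings of digit pairs, and let $l$ be the highest position where they differ. By (2), the corresponding points are at distance at least

$$\Delta B^l\left(\frac1{2q}-\frac{(H+\alpha)q}{B-1}\right)\ge\frac{\Delta}{4q}.$$

Fix $\eta\in(0,\frac12)$. Choose $\Delta$ so that a real noise coordinate has magnitude at least $\Delta/(8q)$ with probability at most $\eta$. With probability tending to one, rounding to the nearest point then recovers at least a fraction $1-2\eta$ of Alice's coordinates.

An independent codeword matches that many of the rounded values with probability at most $2^{2n}q^{-2n(1-2\eta)\ell}$. By the union bound, every rate below $2(1-2\eta)\ell\log q-2\log2$ is achievable.

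### C. Covert Limit

**Theorem 1.** *Suppose that $G$ is a finite set of positive integer multiples of $g_0$ and that $h/g_0$ is irrational. Then $D^-=D^+=\frac12$ for every $\epsilon\in(0,1)$.*

*Proof.* The analysis gives $D^-\ge(1-2\eta)\log q/\log B$. This tends to $\frac12$ as $\eta\to0$ and $q\to\infty$. The upper bound is Theorem 3(a) below. ∎

Every interval of gains contains arbitrarily fine grids to which Theorem 1 applies.

## IV. Achievable Covert Communications: Unknown Path-Loss

Now assume only that $G\subset[g_1,g_2]$, with $0<g_1\le g_2<\infty$. We give up alignment and instead leave Bob enough dimensions to cancel every decoy. If $g_1<g_2$, set

$$K_1=\lfloor1/\epsilon\rfloor+1,\qquad\lambda=\frac{\log(g_2/g_1)}{\epsilon-1/K_1}.$$

If $g_1=g_2$, set $K_1=K$ and $\lambda=0$.

### A. Construction

Let $\nu=\lfloor\sqrt{n/K_1}\rfloor$. Divide the first $K_1\nu^2$ tones into $\nu$ consecutive blocks, and write each block row by row as a $K_1\times\nu$ matrix. The remaining tones are unused. Let $A_0^2=P/\max(1,K_1g_2^2)$.

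*1) Alice:* The key consists of the following independent variables:

- an amplitude $A$, with $\log A$ uniform on $[\log A_0-\lambda,\log A_0]$;
- a vector $s_\beta\sim\mathcal{CN}(0,I_{K_1})$ for each block $\beta$;
- a vector $u_{m,\beta}\sim\mathcal{CN}(0,I_\nu)$ for each message $m$ and block $\beta$.

In block $\beta$, Alice sends $X_\beta=As_\beta u_{M,\beta}^{\mathsf T}$. In the time domain this is a train of $\nu$ pulses, whose shape is set by $s_\beta$ and whose bandwidth is $K_1$ times the symbol rate.

*2) Jammer:* The jammer draws $k$ uniformly from $\{0,\dots,K_1-1\}$. It sends the sum of $k$ independent copies of $g_2X$, each with its own amplitude, shapes and symbols.

The copies have mean zero, so both power constraints hold. A delay only rotates the phases of the entries of $s_\beta$ and $u_{m,\beta}$, which preserves their law. The transmitters therefore need not know the delays.

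### B. Analysis

For $g\in G$, the laws of $\log(gA)$ and $\log(g_2A)$ differ by at most $\epsilon-1/K_1$ in total variation. Replacing $gX$ by $g_2X$ thus changes Willie's law by at most this amount. Adding $g_2X$ replaces $k$ by $k+1$, at a further cost of at most $1/K_1$. Hence (1) holds.

Let $\mathcal W$ be a $1/n$-net of the unit sphere of $\mathbb C^{K_1}$, with $|\mathcal W|\le(3n)^{2K_1}$. Bob accepts a message $m$ if there are $w_1,\dots,w_\nu\in\mathcal W$ such that

$$\prod_\beta|w_\beta^*s_\beta|^2\ge e^{-\nu}\tag{3}$$

and

$$\sum_\beta\big\|w_\beta^*\big(Y_\beta-hAs_\beta u_{m,\beta}^{\mathsf T}\big)\big\|^2\le2\sigma_b^2\nu^2.\tag{4}$$

He outputs the accepted message if it is unique.

Consider the true message. Each block contains at most $K_1-1$ jammer shapes, so some unit vector is orthogonal to all of them. Let $w_\beta$ be a nearest net point to such a vector, chosen from the jammer's variables alone. The numbers $w_\beta^*s_\beta$ are then i.i.d. $\mathcal{CN}(0,1)$. Since $E\log|w_\beta^*s_\beta|^2=-0.577\ldots>-1$, condition (3) holds with probability tending to one.

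The jamming that remains in (4) has energy at most $\|J\|^2/n^2$, whose mean is at most $P/n$. The noise in (4) consists of $\nu^2$ independent $\mathcal{CN}(0,\sigma_b^2)$ variables. Thus (4) also holds with probability tending to one.

Now consider a wrong message $m$. Its symbols are independent of $Y$, $A$ and the shapes. Condition on the latter variables and fix net points satisfying (3). The vector $\big(hA(w_\beta^*s_\beta)u_{m,\beta}\big)_\beta\in\mathbb C^{\nu^2}$ has density at most $(e/(\pi h^2A^2))^{\nu^2}$. Condition (4) confines it to a ball of volume at most $(2\pi e\sigma_b^2)^{\nu^2}$. So $m$ is accepted with probability at most

$$|\mathcal W|^\nu\left(\frac{2e^{2+2\lambda}\sigma_b^2}{h^2A_0^2}\right)^{\nu^2}.\tag{5}$$

### C. Covert Limit

**Theorem 2.** *If $G\subset[g_1,g_2]\subset(0,\infty)$, then, with $K_1$, $\lambda$ and $A_0$ as above,*

$$R^*(P)\ge\frac1{K_1}\left(\log\frac{h^2A_0^2}{2\sigma_b^2}-2\lambda-2\right)=\frac{\log P}{K_1}-\mathcal O(1).$$

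*Proof.* Sum (5) over the wrong messages, using $|\mathcal W|^\nu=e^{o(n)}$ and $\nu^2/n\to1/K_1$. ∎

## V. Limits of Covert Communications

In this section we fix an arbitrary sequence of schemes achieving rate $R$ and bound $R$ from above.

The idea is as follows. Since Willie can barely notice one added codeword, Bob's decoder must sometimes tolerate $K-1$ added codewords with any gains in $G$. Take $g$ in the interior of $G$ and a small $\theta>0$, and consider the matrix

$$a_{ij}=g+(h-g)\theta^{\,j-i}.$$

Its diagonal entries equal $h$, its entries above the diagonal lie in $G$, and its rank is at most two. Given independent codewords $X_1,\dots,X_K$, one can try to decode $X_i$ from $\sum_ja_{ij}X_j$ after cancelling the earlier codewords. All $K$ messages would then be carried by only two signals.

The difficulty is that each decoding step may succeed with only a small probability. We use Szemerédi's theorem to find a matrix for which all steps succeed together with probability bounded away from zero.

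Write $[v]$ for $v\in\mathbb C^n$ rounded to the lattice $(\mathbb Z+\mathrm i\mathbb Z)^n$, so that $\|v-[v]\|\le\sqrt n$. By comparing volumes, a ball of radius $\rho\sqrt n$ contains at most $(\pi e(\rho+1)^2)^n$ lattice points.

### A. Tolerable Interference

Let $\mathcal A_0$ be the set of $v\in\mathbb C^n$ such that Bob's error probability is at most $\sqrt{P_e}$ when the jammer sends $v$. Let $\mathcal A$ be the set of points at distance less than $2\sigma_w\sqrt n$ from $\mathcal A_0$. Markov's inequality and the law of large numbers give $\Pr(U\in\mathcal A)\to1$.

Let $(\kappa_j,M_j,X_j)$, $j=1,2,\dots$, be independent copies of $(\kappa,M,X)$, independent of $U$. Put $c_0=(1-(K-1)\epsilon)/3>0$. Adding the same independent vector to two random vectors cannot increase their total variation distance. So (1) and the triangle inequality give, for all large $n$,

$$\Pr\Big(U+\sum_{j=1}^{K-1}g^{(j)}X_j\in\mathcal A\Big)\ge2c_0\quad\text{for all }g^{(1)},\dots,g^{(K-1)}\in G.\tag{6}$$

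The next lemma makes Bob's decoder insensitive to perturbations at the noise level.

**Lemma 1.** *For every $\rho>0$ there are lists of messages $\mathcal L(\kappa,y)$, each of size at most $C^n$, with the following property. For each fixed $u\in\mathcal A$, with probability at least $1-2\sqrt{P_e}$,*

$$M\in\mathcal L(\kappa,y)\quad\text{for all }y\text{ with }\|y-hX-u\|\le\rho\sqrt n.$$

*Proof.* Let $p(m|\kappa,y)$ be the probability that Bob outputs $m$ on input $(\kappa,y+N_b)$. Let $\tilde p(m|\kappa,y)$ be the same probability with the noise variance doubled. Comparing Gaussian densities by means of $\|w-y\|^2\le2\|w-y'\|^2+2\|y-y'\|^2$ gives

$$\tilde p(m|\kappa,y)\ge2^{-n}e^{-\|y-y'\|^2/\sigma_b^2}\,p(m|\kappa,y').\tag{7}$$

Put $C_1=2\exp((\rho+2\sigma_w)^2/\sigma_b^2)$ and define $\mathcal L(\kappa,y)=\{m:\tilde p(m|\kappa,y)\ge C_1^{-n}/2\}$. This list has at most $2C_1^n$ members.

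Given $u\in\mathcal A$, pick $v\in\mathcal A_0$ within $2\sigma_w\sqrt n$ of $u$. By Markov's inequality, $p(M|\kappa,hX+v)\ge\frac12$ except with probability at most $2\sqrt{P_e}$. Apply (7) with $y'=hX+v$. ∎

### B. Successive Cancellation

**Lemma 2.** *Let $(a_{ij})$ be a real $L\times L$ matrix of rank at most $k$ with all $a_{ii}=h$, and let $c>0$. Suppose that for infinitely many $n$ there is a tuple of random vectors $(V_1,\dots,V_L)$, independent of $(\kappa_j,M_j)_{j\le L}$, such that*

$$\Pr\Big(V_i+\sum_{j>i}a_{ij}X_j\in\mathcal A\ \text{ for all }i\le L\Big)\ge c.\tag{8}$$

*Then $R\le\frac kL\log P+\mathcal O(1)$, where the constant depends only on the matrix, $c$ and the noise variances.*

*Proof.* Factor $a_{ij}=\sum_{l\le k}\theta_{il}\phi_{lj}$ and put $S_l=\sum_j\phi_{lj}X_j$. Define

$$I_i=V_i+\sum_{j>i}a_{ij}X_j,\qquad y_i=V_i+\sum_l\theta_{il}[S_l]-\sum_{j<i}a_{ij}X_j.$$

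Then $\|y_i-hX_i-I_i\|\le\rho\sqrt n$, where $\rho=\max_i\sum_l|\theta_{il}|$. The vector $I_i$ is independent of $(\kappa_i,M_i)$. Conditioning on $I_i$ and applying Lemma 1 gives

$$\Pr\big(I_i\in\mathcal A,\ M_i\notin\mathcal L(\kappa_i,y_i)\big)\le2\sqrt{P_e}.$$

Also, $\max_j\|X_j\|^2\le4LnP/c$ except with probability at most $c/4$. So for large $n$ satisfying (8), the following hold together with probability at least $c/2$:

- each $[S_l]$ lies in a fixed set of at most $(CP)^n$ lattice points;
- $M_i\in\mathcal L(\kappa_i,y_i)$ for every $i$.

Fix the keys and the $V_i$, and count the message tuples with these two properties. There are at most $(CP)^{kn}$ choices for $([S_1],\dots,[S_k])$. This choice and $M_1,\dots,M_{i-1}$ determine $y_i$, which leaves at most $C^n$ choices for $M_i$. The message tuple is uniform and independent of what was fixed, so

$$c/2\le(CP)^{kn}\,C^{Ln}\,e^{-LnR}.$$

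Take logarithms, divide by $Ln$, and let $n\to\infty$. ∎

To verify (8) we use a standard consequence of the Cauchy–Schwarz inequality.

**Lemma 3.** *Suppose that a condition on independent variables $(U,X_1,\dots,X_m)$ holds with probability at least $c$. Let $X_j'$ be further independent copies of the $X_j$. With probability at least $c^{2^m}$, the condition holds for all $2^m$ ways of replacing some of the $X_j$ by $X_j'$.*

*Proof.* Let $f$ be the conditional probability of the condition given all variables except $X_1$. It holds for both $X_1$ and $X_1'$ with probability $Ef^2\ge c^2$. Apply the same step to this joint condition and $X_2$, and continue. ∎

### C. Choice of the Gains

Szemerédi's theorem [16] states that for any $c>0$ and integer $k$, every subset of density at least $c$ in a sufficiently long arithmetic progression contains a $k$-term arithmetic progression.

**Lemma 4.** *Let $\mathcal I$ be an interval of positive length, let $c>0$, and let $L\ge3$. There are nonempty finite sets $\Gamma_3,\dots,\Gamma_L\subset\mathcal I$ and a finite family $\mathcal F$ of rational tuples $(t_1,\dots,t_L,b_3,\dots,b_L)$, with $t_1=0$ and $t_2=1$, that have the following property. Every subset $\mathcal E$ of $\Gamma_3\times\dots\times\Gamma_L$ of density at least $c$ contains $Q_3\times\dots\times Q_L$ for some tuple in $\mathcal F$, where*

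$$Q_j=\{b_j(t_j-t_i):1\le i<j\}.$$

*Proof.* We choose the sets $\Gamma_j$ in order. Before choosing $\Gamma_j$, we will have a constant $c_j>0$ and a finite family $\mathcal F_j$ of rational tuples $(t_1,\dots,t_{j-1},b_3,\dots,b_{j-1})$. They will satisfy the following invariant, whatever $\Gamma_j,\dots,\Gamma_L$ are. For each $\mathcal E$ of density at least $c$, some tuple in $\mathcal F_j$ makes a fraction at least $c_j$ of the tails $(\gamma_j,\dots,\gamma_L)$ *good*, meaning that

$$Q_3\times\dots\times Q_{j-1}\times\{(\gamma_j,\dots,\gamma_L)\}\subset\mathcal E.$$

For $j=3$, take $c_3=c$ and $\mathcal F_3=\{(0,1)\}$.

Any finite set of rationals has an affine copy in every sufficiently long arithmetic progression. Since $\mathcal F_j$ is finite, Szemerédi's theorem therefore gives an arithmetic progression $\Gamma_j\subset\mathcal I\cap\mathbb Q$ with the following property. For every tuple in $\mathcal F_j$, each subset of $\Gamma_j$ of density at least $c_j/2$ contains $\{a-bt_i:i<j\}$ for some rationals $a$ and $b\ne0$.

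For each tuple and each such subset, fix one pair $(a,b)$ and extend the tuple by $b_j=b$ and $t_j=a/b$. The subset then contains $Q_j$. The extended tuples form the finite family $\mathcal F_{j+1}$.

To check the invariant, fix $\mathcal E$ and its tuple in $\mathcal F_j$. For each shorter tail $(\gamma_{j+1},\dots,\gamma_L)$, consider the set of $\gamma_j$ that complete it to a good tail. This set has density at least $c_j/2$ for a fraction at least $c_j/2$ of the shorter tails. One and the same such set therefore occurs for a fraction at least $c_{j+1}=c_j2^{-|\Gamma_j|-1}$ of them. The extension chosen for that set satisfies the invariant.

At $j=L+1$ the only tail is the empty one, so it is good. Take $\mathcal F=\mathcal F_{L+1}$. ∎

### D. Covert Limit

**Theorem 3.** *Let $K=\lceil1/\epsilon\rceil$. The following bounds hold in the model of Section II, even if the jammer's power constraint is removed.*

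*(a) For every $G$, $R^*(P)\le\frac12\log P+\mathcal O(1)$.*

*(b) If $h\in G$, then $R^*(P)\le\frac1K\log P+\mathcal O(1)$.*

*(c) If $G$ contains an interval of positive length, then $R^*(P)\le\frac2{K+1}\log P+\mathcal O(1)$.*

*Proof.* (a) Take $g\in G$, $V_1=V_2=U$, and the rank-one matrix

$$\begin{pmatrix}h&g\\h^2/g&h\end{pmatrix}.$$

By (1), both $U+gX_2$ and $U$ lie in $\mathcal A$ with probability at least $1-\epsilon-o(1)$. Apply Lemma 2.

(b) Take the $K\times K$ matrix with all entries $h$, and put $V_i=U+h\sum_{2\le j\le i}X_j'$. By (6), the condition $U+h\sum_{j=2}^KX_j\in\mathcal A$ has probability at least $2c_0$. Lemma 3 gives (8), and Lemma 2 applies with rank one.

(c) Let $L=K+1$ and choose an interval $\mathcal I$ of positive length with $h+\mathcal I\subset G$. Apply Lemma 4 with $c=c_0$. The resulting sets $\Gamma_j$ and family $\mathcal F$ depend on neither $n$ nor $P$. Consider the random set

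$$\mathcal E=\Big\{\gamma\in\Gamma_3\times\dots\times\Gamma_L:\ U+\sum_{j=3}^L(h+\gamma_j)X_j\in\mathcal A\Big\}.$$

The sum has $K-1$ terms, so by (6) the expected density of $\mathcal E$ is at least $2c_0$. Its density is therefore at least $c_0$ with probability at least $c_0$. Hence some tuple in $\mathcal F$ satisfies

$$\Pr(Q_3\times\dots\times Q_L\subset\mathcal E)\ge c_0/|\mathcal F|\tag{9}$$

for infinitely many $n$. Fix this tuple, put $b_1=0$ and $b_2=-h$, and define

$$a_{ij}=h+b_j(t_j-t_i),\qquad1\le i,j\le L.$$

Every column is a combination of the all-ones vector and $(t_i)_i$, so the rank is at most two. Moreover, $a_{ii}=h$, $a_{12}=0$, and $a_{ij}\in h+Q_j$ whenever $i<j$ and $j\ge3$.

Set $V_i=U+\sum_{3\le j\le i}a_{1j}X_j'$. Since $a_{12}=0$,

$$V_i+\sum_{j>i}a_{ij}X_j=U+\sum_{3\le j\le i}a_{1j}X_j'+\sum_{j>\max(i,2)}a_{ij}X_j.$$

For each $j\in\{3,\dots,L\}$, the right side contains exactly one of $X_j$ and $X_j'$, with a coefficient in $h+Q_j$. Lemma 3, applied to the event in (9), therefore gives (8) with $c=(c_0/|\mathcal F|)^{2^{K-1}}$.

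Lemma 2 now yields the bound. Its constant is independent of $P$ and of the scheme because $\mathcal F$ is finite. ∎

For $G=[g_1,g_2]$ with $0<g_1<g_2$, Theorems 2 and 3 give

$$\frac{\epsilon}{1+\epsilon}\le\frac1{\lfloor1/\epsilon\rfloor+1}\le D^-\le D^+\le\frac2{\lceil1/\epsilon\rceil+1}\le\frac{2\epsilon}{1+\epsilon}.$$

If also $h\in G$ and $1/\epsilon$ is not an integer, they determine the rate to within a constant:

$$R^*(P)=\frac{\log P}{\lceil1/\epsilon\rceil}+\mathcal O(1).$$

The same formula holds for $G=\{h\}$ and every $\epsilon$.

For intervals that exclude $h$, we have not closed the gap unconditionally. It is tied to the open arithmetic Kakeya conjecture of Katz and Tao, which we state in the equivalent form of [17, Conjecture 1′].

> For every $\eta>0$ there is $k$ such that, for all large $N$, any set of integers containing $k$-term arithmetic progressions with $N$ different common differences has at least $N^{1-\eta}$ elements.

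**Theorem 4.** *If the arithmetic Kakeya conjecture holds and $G$ contains an interval of positive length, then $D^+\le1/\lceil1/\epsilon\rceil$.*

The proof is in the Appendix. Thus, for non-integer $1/\epsilon$, a scheme that improved the coefficient in Theorem 2 on any interval of positive length would disprove the conjecture.

## VI. Conclusion

We have bounded how far the two positive-rate results of [1] can be improved at high power. A known path-loss allows half a degree of freedom at every covertness level, apart from countably many exceptional gains. An interval of uncertainty reduces this to $\Theta(\epsilon)$, with constants that do not depend on the interval. A jammer that sends at most $1/\epsilon$ decoys is then within a factor of two of the best possible coefficient.

The additive constant in Theorem 3(c) comes from Szemerédi's theorem and is very large, so that bound describes growth in $P$ and says little about practical powers. Future work could remove the factor of two unconditionally and settle the cases of integer $1/\epsilon$ and of known rational $h/g\ne1$. Our converse also does not cover receivers that see different relative delays.

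## Appendix: Proof of Theorem 4

The conjecture extends to subsets of $\mathbb Z^{2n}$, uniformly in $n$. To see this, apply a linear map to $\mathbb Z$ that is injective on the given finite set and on its differences.

Put $\Lambda=\log P$. Suppose that for some $\xi>0$ the rate $R=(1/K+\xi)\Lambda$ is achievable for arbitrarily large $P$. Fix $0<\eta<\xi/(1+\xi)$ and a corresponding $k\ge2$. Below, $P$ is large and fixed, and $n\to\infty$.

*1) A packing bound.* For a lattice point $z$, let $\iota(z)=-\frac1n\log\Pr([U]=z)$. For every $a\ge0$ and every finite set $\mathcal S$ of lattice points,

$$\Pr\big(\iota([U])\ge a,\ [U+hX]\in\mathcal S\big)\le C^n|\mathcal S|e^{-n(a+R)}+o(1).\tag{10}$$

Indeed, Lemma 1 with $\rho=1$ gives $M\in\mathcal L(\kappa,[U+hX])$ except with probability $o(1)$. Also, $[U]$ lies within $2\sqrt n$ of $[U+hX]-hX$. For each key, at most $C^n|\mathcal S|$ pairs $(M,[U])$ therefore contribute to the rest of the event. Each has probability at most $e^{-n(a+R)}$.

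*2) A test for Willie.* Choose $c>0$ with $(1-c)/(K-1)\ge\epsilon+2c$. By the power constraints, $[U+hX]$ lies in a set of at most $(CP)^n$ points with probability at least $1-c/2$. Apply (10) to this set with $a=(K-1)\Lambda/K$. Its right side is at most $(CP^{-\xi})^n+o(1)$, so for large $n$,

$$\Pr\big(\iota([U])<(K-1)\Lambda/K\big)\ge1-c.$$

Hence some $a\in\{0,\Lambda/K,\dots,(K-2)\Lambda/K\}$ satisfies

$$\Pr\big(a\le\iota([U])<a+\Lambda/K\big)\ge\epsilon+2c.$$

Let $\mathcal S=\{z:\iota(z)<a+\Lambda/K\}$, so that $|\mathcal S|\le e^{n(a+\Lambda/K)}$. Willie can test whether $[Z]\in\mathcal S$. By (1), for every $g\in G$,

$$\Pr([U+gX]\in\mathcal S)\ge\Pr([U]\in\mathcal S)-\epsilon\ge\Pr(\iota([U])<a)+2c.$$

Thus the event $E_g=\{\iota([U])\ge a,\ [U+gX]\in\mathcal S\}$ has probability at least $2c$.

*3) Progressions.* Choose a long arithmetic progression of nonzero numbers $t$ with $h+1/t\in G$. With probability at least $c$, a fraction at least $c$ of the events $E_{h+1/t}$ occur. By Szemerédi's theorem and the pigeonhole principle, there is a subprogression $t_i=t_0+ib$, $1\le i\le k$, with $b\ne0$, such that

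$$E^*=\bigcap_{i=1}^kE_{h+1/t_i}$$

has probability at least some $c'>0$. Both $c'$ and the finite set of possible pairs $(t_0,b)$ are independent of $n$ and $P$.

Write $Y'=U+hX$. Then

$$t_i\big(U+(h+1/t_i)X\big)=X+t_0Y'+ibY'.$$

On $E^*$, each lattice point $[X+t_0Y']+i[bY']$ is therefore within $C\sqrt n$ of $t_i\mathcal S$. All these points lie in one fixed set $\mathcal S'$ of size at most $C^n|\mathcal S|$.

Let $\mathcal D$ be the set of values taken by $[bY']$ on $E^*$. The set $\mathcal S'$ contains a $k$-term progression with each common difference in $\mathcal D$. On $E^*$, the point $[Y']$ takes at most $C^n|\mathcal D|$ values, so (10) gives $|\mathcal D|\ge C^{-n}e^{n(a+R)}$. For large $P$ this tends to infinity with $n$, and the conjecture yields

$$(1-\eta)(a+R)\le a+\Lambda/K+\mathcal O(1).$$

Since $a+\Lambda/K\le\Lambda$, it follows that $((1-\eta)\xi-\eta)\Lambda\le\mathcal O(1)$. The coefficient of $\Lambda$ is positive, which is a contradiction for large $P$. ∎
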